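\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\wtop}{w^{\mathrm{top}}}
\newcommand{\wlat}{w^{\mathrm{lat}}}
\newcommand{\Vlat}{V^{\mathrm{lat}}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}
\title{The dimension-free convergence rate of the Metropolis-within-Gibbs sampler for locally interacting differential equations is logarithmic}
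\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For inverse initial value problems with local interactions, one sweep of the Metropolis-within-Gibbs (MwG) sampler can be computed at cost $O(n)$, where $n$ is the dimension. The total cost is $O(n)$ only if the number of sweeps does not grow with $n$. We determine how many sweeps are needed in the worst case, for ordinary differential equations on a ring with Lipschitz drift and a standard Gaussian prior. With no convexity or weak coupling assumption, the error of the block marginals, averaged over the blocks and the first $K$ sweeps, is $O((\log\log K)^2/\log K)$ uniformly in $n$. The exponent of $\log K$ is sharp. For every $\eta>0$ we construct a model whose posterior correlations decay exponentially, but on which the sampler, started from the prior, has marginal error at least of order $(\log K)^{-1-\eta}$ and needs more than $\exp(n^{1-\eta})$ sweeps to mix. The sampler traps itself by gathering the many small misfits of its initial state into a few large ones. Capping the size of the proposals prevents this, and improves the bound to $O(\exp(-c(\log K)^{1/4}))$ for every model.
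\end{abstract}

\section{Introduction}
\subsection{Inverse problem and MwG}
Suppose the initial state $x\in\mathbb R^n$ of a differential equation is to be recovered from noisy observations at a later time. The state consists of $m$ blocks on a ring, and each block interacts with its two neighbors. The MwG sampler of Morzfeld, Tong and Marzouk \cite{MTM} starts from a prior sample and visits the blocks in turn. At each block it proposes a new value from the prior and accepts it according to the likelihood ratio. We call one pass through the blocks a \emph{sweep}.

Liu and Tong \cite{LT} showed that, for any Lipschitz drift, the effect of a proposal can be computed accurately in a bounded neighborhood of its block. Their accelerated sampler, a-MwG, therefore spends $O(n)$ operations per sweep. They expect a total cost of $O(n)$, on the premise that a spatially localized posterior is sampled in a bounded number of sweeps. This raises the question studied here. \emph{Does the Lipschitz condition that makes each sweep cheap also control the number of sweeps, and at what rate?}

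\subsection{Spatial localization and convergence rates}
Existing results suggest a geometric rate. This is proved in \cite{MTM} for the Gibbs sampler on Gaussian targets with banded structure, while dimension independence of MwG is supported there by experiments and left unproved \cite[Section 3.2.4]{MTM}. Geometric rates are also known for MALA-within-Gibbs under block-wise log-concavity \cite{TMM}, and for Gibbs samplers under strong log-concavity \cite{ALZ} or Dobrushin's condition \cite{WW}. A recent analysis of systematic scans \cite{BR} starts from approximate tensorization of entropy.

A Lipschitz drift gives neither log-concavity nor weak coupling. One might still expect fast convergence, since the lattice is one-dimensional. Uniform logarithmic Sobolev inequalities hold there at every temperature for finite spins \cite{Z90}, and for unbounded spins with quadratic interactions and potentials that are convex at infinity \cite{Z96,MN}. For Gibbs measures of the latter kind, such inequalities are equivalent to decay of correlations \cite{HM}.

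\subsection{Logarithmic convergence}
We show that the premise of \cite{LT} holds in a weak sense, and in general only in that sense. The block marginals always converge at a rate independent of $n$ (Theorem \ref{thm:up}). The rate is $1/\log K$ up to lower order factors, and it cannot be improved even when posterior correlations fall by a factor of $100$ per site (Theorem \ref{thm:low}). In the same example the full distribution needs almost exponentially many sweeps. A cap on the proposals removes the logarithmic obstruction (Theorem \ref{thm:cap}).

The rate has a simple explanation. A prior sample has an excess energy, or negative log-density, of order one per block. A trap that survives $K$ sweeps stores an energy of order $\log K$. So at most a fraction $O(1/\log K)$ of the blocks can be trapped. The initial state contains only a polynomially small fraction of such deep traps, and the main point of Theorem \ref{thm:low} is that the sampler can create the others itself.

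Several ideas in the proofs are borrowed. The use of small entropy production goes back to Holley and Stroock \cite{H71,HS}, and was developed for sampling algorithms in \cite{LMRRW}. The role of bounded interface energies is from \cite{BLP}, the exchange of two independent copies is from \cite{vdB}, and our path estimates use the encoding method of \cite{JS}. Hierarchical merging is the mechanism of aging in the low temperature East model \cite{FMRT}, and hierarchical constructions in one dimension go back to G\'acs \cite{G01}. In our example the block updates are reversible and no parameter is sent to a limit.

\subsection{Organization and preliminaries}
Section \ref{sec:setup} describes the problem and the sampler. Section \ref{sec:res} states the results, and Section \ref{sec:ex} constructs the slow example. Section \ref{sec:con} concludes. The proofs are in the Appendix.

We write $x=[x_1,\dots,x_m]$ with $x_j\in\mathbb R^b$, $m\ge3$ and $n=mb$. The cyclic distance between indices is $d(j,l)$. The Euclidean norm is $|\cdot|$, the size of a set is $\#J$, and $t_+=\max\{t,0\}$. Total variation distance and relative entropy are $\TV$ and $\KL$, and $\nu(g)=\int g\,d\nu$. The constants $C,c>0$ may change between occurrences and never depend on $m$.

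\section{Problem setup}\label{sec:setup}
\subsection{Inverse initial value problem}
We consider the model of \cite{LT} without stochastic forcing,
\begin{equation}\label{ode}
\dot x_j(t)=f_j(t,x_{j-1}(t),x_j(t),x_{j+1}(t)),\qquad j\in\mathbb Z/m\mathbb Z,\quad t\in[0,T].
\end{equation}
\begin{asu}\label{as:lip}
Each $f_j$ is continuous, and $|f_j(t,z)-f_j(t,z')|^2\le C_f|z-z'|^2$ for all $z,z'\in\mathbb R^{3b}$.
\end{asu}
Let $\Phi(x,t)$ be the solution started from $x$. We observe $h_j(x)=H_j\Phi_j(x,T)$ with standard Gaussian noise, where $H_j$ has at most $b$ rows and norm at most $C_H$. The prior is $p_0=\mathcal N(0,I_n)$, and we also write $p_0$ for its marginals. The posterior given data $y$ is
\[
\pi(dx)=Z^{-1}e^{-V(x)}p_0(dx),\qquad V=\sum_jV_j,\quad V_j(x)=\tfrac12|y_j-h_j(x)|^2 .
\]
Proposition 1 of \cite{LT} says that if $x$ and $x'$ differ only in block $l$, then for every $C_d>0$ we have $|\Phi_j(x,T)-\Phi_j(x',T)|^2\le Ce^{-C_dd(j,l)}|x_l-x_l'|^2$, with $C$ depending on $C_d,C_f,T$. Taking $C_d=4$ and changing one block at a time gives
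\begin{equation}\label{cone}
|h_j(x)-h_j(x')|\le C\sum_le^{-2d(j,l)}|x_l-x_l'|\qquad\text{for all }x,x'.
\end{equation}
The data may be fixed or random.
\begin{asu}\label{as:data}
For every arc $J$ of the ring, $\E\exp\big(C_y^{-1}\sum_{j\in J}|y_j-h_j(0)|^2\big)\le e^{C_y\#J}$.
\end{asu}
This holds if the $|y_j-h_j(0)|$ are bounded. It also holds for noisy observations of a true state $x^*$ that has bounded blocks or is drawn from $p_0$. Indeed, \eqref{cone} gives $\sum_{j\in J}|h_j(x^*)-h_j(0)|^2\le\sum_lc_l|x_l^*|^2$ with $\max_l c_l\le C$ and $\sum_l c_l\le C\#J$.

\subsection{MwG and its marginal error}
The sampler starts from $x\sim p_0$. In each sweep it does the following for $j=1,\dots,m$. It forms $x'$ from $x$ by redrawing block $j$ from $p_0$, and moves to $x'$ with probability $\min\{1,e^{V(x)-V(x')}\}$. The sampler a-MwG approximates this step by solving \eqref{ode} again only within a distance $L$ of $j$.

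Let $\mu_k$ be the law of the MwG state after $k$ sweeps, given $y$. Let $\mu_{k,j}$ and $\pi_j$ be the marginals of block $j$. We measure the error by
\[
\Err(k)=\E\,\frac1m\sum_{j=1}^m\TV(\mu_{k,j},\pi_j),
\]
where the expectation is over the data.

\section{Dimension-free convergence}\label{sec:res}
\subsection{A bound for every model}
\begin{thm}\label{thm:up}
Under Assumptions \ref{as:lip} and \ref{as:data}, there is a constant $C$, depending only on $b,T,C_f,C_H,C_y$, such that for all $K\ge16$,
\[
\frac1K\sum_{k=1}^K\Err(k)\le C\,\frac{(\log\log K)^2}{\log K}.
\]
\end{thm}
Thus $\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ sweeps give average accuracy $\varepsilon$ in every dimension, however strong or nonlinear the interaction is.

\subsection{Sharpness of the rate}
\begin{thm}\label{thm:low}
For every $\eta\in(0,1)$ there are constants $C_f$ and $k_0$ with the following property. For every $m$ there is an autonomous system satisfying Assumption \ref{as:lip}, with $b=2$, $T=1$, $H_j=(0\ \ 1)$ and $h(0)=0$, such that for the data $y=0$:
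\begin{enumerate}
\item[(a)] $|\mathrm{Cov}_\pi(\psi(x_j),\psi'(x_l))|\le2\cdot100^{1-|j-l|}$ for all functions $\psi,\psi'$ bounded by $1$;
\item[(b)] a-MwG with any radius $L\ge1$ coincides with MwG;
\item[(c)] for all $k$ with $k_0\le k\le\exp(n^{1-\eta})$,
\[
\Err(k)\ge\tfrac1{10}(\log k)^{-1-\eta}\qquad\text{and}\qquad\TV(\mu_k,\pi)\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}
Here the data are fitted exactly by the prior mean, the initialization is the standard one, and local computation makes no error. Both exponents in (c) are optimal up to $\eta$. For the first this is Theorem \ref{thm:up}. For the second, the proof of Theorem \ref{thm:up} also shows that $e^{Cn}$ sweeps always suffice when the data are bounded.

\subsection{Acceleration with capped proposals}
The \emph{capped sampler} draws its initial blocks and its proposals from $p_0$ conditioned on $|x_j|\le R$, and uses the same acceptance rule. We still measure its error against the original posterior $\pi$.
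\begin{thm}\label{thm:cap}
Under Assumptions \ref{as:lip} and \ref{as:data}, let $K\ge16$ and $R=(\log K)^{1/4}$. The capped sampler satisfies
\[
\frac1K\sum_{k=1}^K\Err(k)\le C\exp\big(-c(\log K)^{1/4}\big),
\]
where $C$ and $c$ depend only on $b,T,C_f,C_H,C_y$.
\end{thm}
The number of sweeps for accuracy $\varepsilon$ drops to $\exp(C\log^4(1/\varepsilon))$.

\section{A slowly converging model}\label{sec:ex}
\subsection{Construction}
We call the blocks \emph{sites} and write $x_j=(u_j,v_j)$. Given $\epsilon\in(0,1)$ and functions $w_j(u_{j-1},u_j,u_{j+1})\ge0$, consider
\begin{equation}\label{model}
\dot u_j=0,\qquad \dot v_j=\log(1/\epsilon)\Big(\frac{\phi_j(u)}{1-\epsilon}-v_j\Big),\qquad \phi_j=\sqrt{2(1+\epsilon^2)w_j}.
\end{equation}
Then $h_j(x)=\epsilon v_j+\phi_j(u)$. For $y=0$ the posterior marginal of $u$ is proportional to $e^{-w}p_0$, where $w=\sum_jw_j$. It remains to design the energy $w$.

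\paragraph{Scales.} Let $p=\frac12\,p_0(5.5\le u_1\le6.5)^2$. We first fix a large integer $\lambda$, and then a large number $E_0$. Put
\[
N=\lceil4\lambda/p\rceil,\quad\epsilon=\lambda^{-2},\quad E_i=\lambda^iE_0,\quad s_i=\lambda^{-3/2}E_i,\quad
t_i'=\lceil e^{\lambda^{-5/4}E_i}\rceil,\quad t_i=\lceil e^{\lambda^{-3/4}E_i}\rceil .
\]
Up to rounding, each entry of the list
\begin{equation}\label{scales}
E_{i-2},\quad\log t_{i-1},\quad s_i,\quad\log t_i',\quad E_{i-1},\quad\log t_i,\quad s_{i+1}
\end{equation}
is $\lambda^{1/4}$ times the previous one. Let $a_{-1}=a_0=4$, and $a_i=\sqrt{s_i}$ for $i\ge1$.

\paragraph{Labels.} Level $0$ has one label $\sF_0$, assigned to the interval $[4,8)$. For $i\ge1$, split $[a_i,2a_i)$ into $2^N$ equal intervals and assign to them the labels of level $i$. These are a symbol $\sF_i$ and a copy of each nonempty subset of $\{1,\dots,N\}$.

For $u$ in the interval of a label $\sigma$, let $\varrho(u)\in[0,4]$ be its distance from the midpoint, in units of one eighth of the length. We say that $u$ has label $\sigma$ if $\varrho\le3$, and lies in the \emph{core} of $\sigma$ if $\varrho\le1$. All other real numbers have the blank label $\emptyset$, whose core is $(-\infty,0]$.

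\paragraph{Cells.} A $0$-cell consists of two consecutive sites $A,B$. For $i\ge1$, an $i$-cell consists of $N$ consecutive $(i-1)$-cells, its children, followed by four sites $Q-1,Q,A,B$. We call $Q$ its \emph{gate} and $(A,B)$ its \emph{latch}. Its length $\ell_i$ is at most $3N^i$. Let $I$ be the largest level with $\ell_I\le m$, and place $\lfloor m/\ell_I\rfloor$ disjoint $I$-cells in $\{1,\dots,m\}$.

\paragraph{Energy.} Number the sites of an $i$-cell, $i\ge1$, from $1$ to $\ell_i$. The cell reads a set $S_j\subset\{1,\dots,N\}$ at each site $j\le Q$. If $u_j$ has a subset label of level $i$, then $S_j$ is that subset. If $u_j$ has label $\sF_{i-1}$ and $j$ is in the latch of child $c$, then $S_j=\{c\}$. Otherwise $S_j=\emptyset$. Put $S_0=S_{Q+1}=\emptyset$. At its own latch the cell reads the indicators $\alpha$ and $\beta$ that $u_A$ and $u_B$ have label $\sF_i$. It contributes the following terms:
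\begin{align*}
&\text{a head term at each } j<Q: && E_{i-1}\,\#(S_j\setminus S_{j+1}),\\
&\text{a gate term at } Q: && E_{i-1}\,(\#S_Q-2\lambda\alpha)_+,\\
&\text{a penalty at each } j\le Q: && E_{i-1}\,1\{S_j\not\subset S_{j-1}\cup S_{j+1}\}.
\end{align*}
Each term at $j$ vanishes when $S_j=\emptyset$. Only the penalties depend on the site to the left.

\paragraph{Smoothing.} Write $[t]=\min\{1,t_+\}$. A label $\sigma\ne\emptyset$ has weight $\chi_\sigma(u)=[4-\varrho(u)]$ on its interval, and $0$ elsewhere. The blank label has weight $\chi_\emptyset(u)=[\varrho(u)-1]$ on all the intervals, and $1$ elsewhere. In gate terms only, we use $[\varrho-2]$ in place of $[\varrho-1]$. A term $\theta$ at site $j$ is replaced by
\[
\hat\theta(u)=\max_{\sigma}\ \theta(\sigma_{j-1},\sigma_j,\sigma_{j+1})\prod_{|l-j|\le1}\chi_{\sigma_l}(u_l)^2 ,
\]
and $w_j$ is the sum of the smoothed terms at $j$ over all cells. The actual label of a number has weight one, and in a core all other labels have weight zero. Hence $\hat\theta\ge\theta$, with equality when the sites involved lie in cores. Moreover, moving a site into the core of a label with the same reading cannot increase $\hat\theta$.

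For a term of an $i$-cell, $\sqrt{\hat\theta}$ varies with $u_l$ only on the intervals of levels $i-1$ and $i$. Its slope is at most $C2^N\sqrt{NE_{i-1}}/a_{i-1}$, which is bounded in $i$. So \eqref{model} satisfies Assumption \ref{as:lip} with $C_f$ independent of $m$. Also $h(0)=0$.

\subsection{How the traps form}
Think of an $i$-cell as having $N$ lanes, with $S_j$ the set of lanes occupied at $j$. A \emph{run} is a maximal occupied interval in one lane. The head term charges $E_{i-1}$ for each run, wherever it is, so a run can creep along its lane at constant energy. To disappear it must pass through length one and pay a penalty. It is therefore a mobile trap of depth $E_{i-1}$.

When $2\lambda$ runs have reached the gate, the label $\sF_i$ at $A$ cancels their energy $2E_i$. The parent cell reads this label as a run of length one and charges the same amount. Extending that run to $B$ removes the penalty $E_i$. So $2\lambda$ traps of depth $E_{i-1}$ are traded for one of depth $E_i$, and this happens long before they could decay separately.

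\begin{prop}\label{prop:trap}
If $\lambda$ and then $E_0$ are large enough, the following holds for every $i$-cell with $1\le i<I$. With probability at least $0.8$, the cell contains a site with $u_j\ge a_{i-1}$ after every sweep $k\in[t_{i-1},t_i]$.
\end{prop}
Such values are very unlikely under $\pi$. The sampler keeps them at density of order $N^{-i}$ when $\log k$ is of order $\lambda^i$, and $\log N/\log\lambda\to1$ as $\lambda\to\infty$.

\section{Conclusions}\label{sec:con}
The Lipschitz condition behind local computation does give MwG a convergence rate independent of the dimension, for block marginals. In the worst case this rate is $1/\log K$ up to lower order factors, and exponential decay of posterior correlations does not improve it. A faster guarantee needs either further assumptions or a change to the sampler, such as a cap on the proposals.

Our results concern deterministic dynamics and a product prior. The example has very large constants, and it makes no prediction about a particular physical model. We have proved its slow convergence for the data $y=0$, and not for data generated from a prior sample. We also do not know whether a cap can achieve a polynomial rate.

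\section*{Appendix}
\subsection*{Auxiliary lemmas and their proofs}
The kernel $P_j$ that updates block $j$ is reversible for $\pi$. Its Dirichlet form is
\begin{gather*}
\cE_j(g)=\ang{g,(1-P_j)g}_\pi=\tfrac12\int(g(x)-g(x'))^2\,\Gamma_j(dx,dx'),\\
\Gamma_j(dx,dx')=Z^{-1}\min\{e^{-V(x)},e^{-V(x')}\}\,p_0(dx)\,p_0(dx_j'),
\end{gather*}
where $x'$ is $x$ with block $j$ replaced by $x_j'$. Lemmas \ref{lem:ent}--\ref{lem:mom} hold, with the same proofs and constants, for the capped prior with $R\ge1$ and its posterior.

\begin{lem}\label{lem:ent}
Let $\nu_0,\dots,\nu_r$ be the laws of the state along $r$ consecutive block updates, with $\KL(\nu_0|\pi)<\infty$. Put $D=\KL(\nu_0|\pi)-\KL(\nu_r|\pi)$ and $g_s=\sqrt{d\nu_s/d\pi}$. Then $\cE_j(g_s)\le2rD$ for every $s$ and every block $j$ among those updated.
\end{lem}
\begin{proof}
The operator $P_j$ is positive semidefinite, as for any independence sampler \cite{L96}, because $\min\{a,a'\}=\int_0^\infty1\{t<a\}1\{t<a'\}\,dt$. Consider update $t$, with kernel $P=P_j$ and entropy drop $D_t$, and put $g=g_{t-1}$, $g'=g_t$. Then $D_t$ is the relative entropy of $g(x)^2\pi(dx)P(x,dx')$ with respect to $g'(x')^2\pi(dx)P(x,dx')$. Relative entropy dominates the squared Hellinger distance, so
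\[
D_t\ge2-2\ang{g,Pg'}_\pi=\cE_j(g)+\cE_j(g')+\ang{g-g',P(g-g')}_\pi .
\]
Thus $\cE_j(g),\cE_j(g')\le D_t$, and $\|g-g'\|_{L^2(\pi)}^2=\cE_j(g-g')+\ang{g-g',P(g-g')}_\pi\le2D_t$. Since $\sqrt{\cE_j}$ is a seminorm bounded by the $L^2(\pi)$ norm, $\sqrt{\cE_j(g_s)}\le\sum_t\sqrt{2D_t}\le\sqrt{2rD}$.
\end{proof}

A \emph{path from} a set $\cA$ is a random sequence $z^0,\dots,z^r$, where $z^0$ has the unnormalized law $\pi|_\cA$ and $z^t$ differs from $z^{t-1}$ in a prescribed block $j_t$. It has \emph{cost} $\Delta$ if the law of each pair $(z^{t-1},z^t)$ is at most $e^\Delta\Gamma_{j_t}$.

\begin{lem}\label{lem:path}
For such a path and $\pi(g^2)=1$, let $\bar g(x)=\E[g(z^r)\mid z^0=x]$. Then
\[
\int_\cA(g-\bar g)^2d\pi\le\delta^2:=2r^2e^\Delta\max_t\cE_{j_t}(g).
\]
If $\delta\le1$, then $\int_\cA|g^2-\bar g^2|\,d\pi\le3\delta$.
\end{lem}
\begin{proof}
Use Jensen's inequality and $(g(z^0)-g(z^r))^2\le r\sum_t(g(z^{t-1})-g(z^t))^2$. The last claim follows from the Cauchy--Schwarz inequality.
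\end{proof}

\subsection*{Main lemmas and their proofs}
\subsubsection*{General models}
Subtracting $h(0)$ from $h$ and $y$, we may assume $h(0)=0$. Fix a block $o$, and put $\ang l=d(l,o)$, $B_r=\{l:\ang l\le r\}$ and $\kappa_l=1+|y_l|^2+|x_l|^2$. The set $B_r$ may be the whole ring. Define
\[
X_r=\sum_{l\in B_r}|x_l|^2,\qquad Y_r=\sum_{l\in B_r}(1+|y_l|^2),\qquad J_r=\sum_{l\notin B_r}e^{-(\ang l-r)}\kappa_l .
\]

\begin{lem}\label{lem:mom}
Let $x^{(r)}$ be $x$ with the blocks in $B_r$ set to zero. Then
\begin{equation}\label{surg}
-X_r/8-C(Y_r+J_r)\le V(x)-V(x^{(r)})\le C(X_r+Y_r+J_r).
\end{equation}
Moreover, $\pi\big(X_r>C(Y_r+J_r)+8\tau\mid x_{B_r^c}\big)\le e^{-\tau}$ for all $\tau>0$.
\end{lem}
\begin{proof}
Let $\rho_j=|y_j-h_j(x^{(r)})|$ and $\delta_j=|h_j(x)-h_j(x^{(r)})|$. Then $V_j(x)-V_j(x^{(r)})$ lies between $-\rho_j\delta_j$ and $\rho_j\delta_j+\delta_j^2/2$. By \eqref{cone},
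\[
\sum_je^{-d(j,B_r)}\rho_j^2\le C(Y_r+J_r),\qquad\sum_je^{d(j,B_r)}\delta_j^2\le CX_r .
\]
So $\sum_j\rho_j\delta_j\le C\sqrt{X_r(Y_r+J_r)}$, which gives \eqref{surg}. Apply Jensen's inequality to the normalizing constant of $\pi(\cdot\mid x_{B_r^c})$. By \eqref{surg}, this measure has density at most $\exp(X_r/8+C(Y_r+J_r))$ with respect to $p_0$. Since $p_0(e^{X_r/4})\le e^{CY_r}$, Markov's inequality for $e^{X_r/8}$ completes the proof.
\end{proof}

By Assumption \ref{as:data} there is $C_0$ with $\Prob(Y_r>C_0r)\le e^{-r}$ for all $r\ge1$. For a parameter $\tau$ and constants $C_1\ge1$, $\gamma\in(0,\frac12]$, put
\[
r_0=\lceil C_1\tau^2\rceil,\qquad r_1=2r_0,\qquad W=B_{r_1},\qquad G=Y_{r_1}+\sum_{l\notin W}e^{-\gamma(\ang l-r_1)}\kappa_l .
\]
Call the data \emph{regular at $o$} if $Y_r\le C_0r$ for all $r\ge r_0$. This fails with probability at most $2e^{-r_0}$.

\begin{lem}\label{lem:mix}
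There are constants $\gamma,C_1,C_2$ such that the following holds for large $\tau$ and regular data. For any two values of $x_{W^c}$ with $G\le e^\tau$, the laws of $x_o$ under $\pi(\cdot\mid x_{W^c})$ differ by at most $e^{-\tau/4}$ in total variation. The same holds if one of the two laws comes from the capped posterior with $R^2\ge C_2r_0$.
\end{lem}
\begin{proof}
\emph{Step 1: the energy near $o$.} By Lemma \ref{lem:mom}, with conditional probability at least $1-r_1e^{-\tau}$ we have $X_r\le C(Y_r+J_r)+8\tau$ for all $r\in[r_0,r_1]$. We average these bounds, as in the hole-filling method for elliptic equations. With $\omega_r=(1-e^{-\gamma})e^{-\gamma(r-r_0)}$,
\[
F:=\sum_le^{-\gamma(\ang l-r_0)_+}\kappa_l=\sum_{r\ge r_0}\omega_r(X_r+Y_r),\qquad\sum_{r\ge r_0}\omega_rJ_r\le2\gamma F .
\]
The terms with $r>r_1$ contribute at most $e^{-\gamma r_0}(X_{r_1}+G)\le Ce^{\tau-\gamma r_0}\le1$ to $F$. Hence $F\le C(r_0+1/\gamma)+C\gamma F$. Fixing $\gamma$ small gives $F\le Cr_0$.

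Let $z=(x,x')$ consist of independent samples from the two conditional laws. From now on add $|x'_l|^2$ to $\kappa_l$. The event $\Omega=\{F\le C_2r_0\}$ has probability at least $1-2r_1e^{-\tau}$, for some $C_2$ independent of $C_1$.

\emph{Step 2: exchanging the copies.} For $1\le r\le r_0$, let $\Sigma_r$ exchange $x$ and $x'$ on $B_r$. These commuting maps preserve $p_0\otimes p_0$ and every $\kappa_l$. On $\Omega$ they also respect the cap. Put $\cV_j(z)=V_j(x)+V_j(x')$ and $\cV=\sum_j\cV_j$. Near $j$, the map $\Sigma_r$ acts either as the identity or as the full exchange, and both preserve $\cV_j$. So \eqref{cone} gives
\begin{equation}\label{swap}
|\cV_j(\Sigma_rz)-\cV_j(z)|\le Ce^{-|\ang j-r|}\bar\kappa_j,\qquad\bar\kappa_j=\sum_le^{-d(j,l)}\kappa_l .
\end{equation}
Let $I_r=\sum_je^{-|\ang j-r|/2}\bar\kappa_j$. On $\Omega$ we have $\sum_{r\le r_0}I_r\le CF\le Cr_0$, so at least half of the radii have $I_r\le C$. Among these choose a set $\mathcal R$ of $q=\lfloor r_0/(6\tau)\rfloor$ radii at mutual distances at least $2\tau$, by a rule depending only on $(\kappa_l)$.

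For $r\in\mathcal R$, the difference $\Delta_r=\cV(\Sigma_rz)-\cV(z)$ is bounded by $C$. For distinct $r,r'\in\mathcal R$, apply \eqref{swap} with whichever radius is farther from $\ang j$, and sum over $j$. This bounds the mixed second difference of $\cV$ in $\Sigma_r,\Sigma_{r'}$ by $Ce^{-\tau/2}$. Writing $\Sigma_U=\prod_{r\in U}\Sigma_r$, we obtain
\[
\Big|\cV(\Sigma_Uz)-\cV(z)-\sum_{r\in U}\Delta_r\Big|\le Cq^2e^{-\tau/2}\qquad\text{for all }U\subset\mathcal R .
\]
For a Borel set $D$, the function $\psi(z)=1_D(x_o)-1_D(x_o')$ changes sign under each $\Sigma_r$. Conditioning on the orbit of $z$ gives
\[
|\E[\psi1_\Omega]|\le\sup_{z\in\Omega}\frac{|\sum_U(-1)^{\#U}e^{-\cV(\Sigma_Uz)}|}{\sum_Ue^{-\cV(\Sigma_Uz)}}
\le\sup_{z\in\Omega}\prod_{r\in\mathcal R}\tanh\frac{|\Delta_r|}2+Cq^2e^{-\tau/2}.
\]
The product is at most $e^{-cq}\le e^{-\tau}$ if $C_1$ is large. Adding $\Prob(\Omega^c)$ proves the lemma.
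\end{proof}

\subsubsection*{The model of Section \ref{sec:ex}}
In this part and in the proof of Proposition \ref{prop:trap}, $C$ does not depend on $\lambda$, $E_0$ or $i$. Note that $N\le C\lambda$. We take $\lambda^{1/4}$ much larger than these constants and use \eqref{scales} freely. The symbol $o(1)$ denotes a quantity that tends to zero as $E_0\to\infty$, uniformly in $i$, with $\lambda$ fixed. We may assume $2^N\ell_i^4E_i\le e^{s_{i-1}/4}$ for all $i\ge0$.

An \emph{isolated $i$-cell} is the model on the sites of one $i$-cell, with labels above level $i$ and all outside sites read as blank. Its terms are of three kinds: the \emph{low} terms of the smaller cells inside it, its own terms, and the terms of its parent at $A$ and $B$. Let $\wlat(u_A,u_B)$ be the sum of the last kind. Before smoothing,
\[
\wlat=0,\ 2E_i,\ 2E_i,\ E_i\qquad\text{for}\quad(\alpha,\beta)=(0,0),\ (1,0),\ (0,1),\ (1,1).
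\]
Let $\wtop$ be $\wlat$ plus the cell's own terms.

Different children occupy different lanes of their parent. So an $i$-cell inside a larger cell evolves exactly as an isolated one, driven by the same random numbers, until a draw in it or next to it has a coordinate of modulus at least $a_{i+1}$. During the first $t_i$ sweeps, this has probability at most
\begin{equation}\label{couple}
C\ell_it_ie^{-s_{i+1}/2}=o(1).
\end{equation}

\begin{lem}\label{lem:static}
Let $w'$ be the sum of any collection of smoothed terms, of the ring or of an isolated cell, and let $\pi'\propto e^{-w'}p_0$. For $a\ge4$ and any set $J$ of sites,
$\pi'(u_j\ge a\text{ for all }j\in J)\le(2e^{-a^2/2})^{\#J}$.
\end{lem}
\begin{proof}
Call $j$ \emph{active} if $u_j\ge4$, and let $\zeta\le e^{-8}$ be the prior probability of this. Terms at inactive sites vanish. On the event in question, let $U$ be the union of the maximal active intervals that meet $J$. Making $U$ inactive removes the terms on $U$ and leaves the others unchanged. So the part of the event with a given $U$ has probability at most $e^{-a^2\#J/2}\zeta^{\#U-\#J}(1-\zeta)^{-\#U}$. Each $U$ is obtained by attaching disjoint, possibly empty intervals on the two sides of each point of $J$. Summing the resulting $2\#J$ geometric series of ratio $\zeta/(1-\zeta)$ gives the claim.
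\end{proof}

Now fix an isolated $i$-cell, of length $\ell=\ell_i$, and let $\pi$ and $\mu_k$ refer to it. Put
\[
\cB=\{\max_j|v_j|\le a_{i+1}\},\quad\cS=\{\max_ju_j<a_{i-1}\},\quad\hat Z=\int e^{-w}dp_0,\quad Z^0=\int_\cS e^{-w}dp_0 .
\]
We record four facts.
\begin{enumerate}
\item[(F1)] We have $d\pi/dp_0=\hat Z^{-1}e^{-w}\prod_j\Theta_j$, where $\Theta_j=\sqrt{1+\epsilon^2}\,e^{w_j-V_j}$ is the density of $v_j$ given $u$, relative to $p_0$. This conditional law is normal, with mean $-\epsilon\phi_j/(1+\epsilon^2)$ and variance below one. Since $w_j\le CE_i$, we have $\pi(\cB^c\mid u)=o(1)$. On $\cB$, both $|V_j-w_j|$ and $|\log\Theta_j|$ are at most $C\epsilon E_i\le s_i$.
\item[(F2)] If $u_j<a_{i-1}$, the terms of $\wtop$ at $j$ vanish, and the low terms at $j$ total at most $CE_{i-2}$. Indeed, an $(i-1)$-cell then reads at most one lane at $j$, and an $l$-cell contributes at most $(N+1)E_{l-1}\le CE_l$.
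\item[(F3)] Any sum of terms satisfies $\int e^{-w'}dp_0\le e^{s_i}\int_\cS e^{-w'}dp_0$. For $i\ge2$ this follows from Lemma \ref{lem:static}. For $i\le1$, we have $w'=0$ on $\cS$ and $p_0(\cS)\ge2^{-\ell}$. In particular, $Z^0\le\hat Z\le e^{s_i}Z^0$ and $\pi(\wtop\ge E)\le e^{s_i-E}$ for all $E$.
\item[(F4)] For $t\ge4$ there is $k\in[t/2,t]$ such that $g=\sqrt{d\mu_k/d\pi}$ satisfies $\max_j\cE_j(g)\le e^{s_i}/t$. This follows from Lemma \ref{lem:ent}, since $\KL(p_0|\pi)\le p_0(V)\le C\ell E_i$.
\end{enumerate}

To \emph{set} a site to a blank or level $i$ label means to redraw it from $p_0$ conditioned on $|v|\le1$ and on $u$ lying in the core of that label. This law has density at most $e^{Cs_i}$. To \emph{clean} a site means to set it to the label $S_j$ if $j\le Q$, and to $\sF_i$ or blank, according to its reading, if it is $A$ or $B$. Cleaning does not increase $\wtop$. To \emph{refresh} a site means to copy it from a single sample $x'\sim\pi(\cdot\mid\cS\cap\cB)$, independent of the starting point.

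A path with at most $C\ell$ steps is \emph{ordered} if each of its states consists, from left to right, of refreshed sites, a window of at most five sites that have been set, and untouched sites. The labels used may depend on the starting point. Let $\nu^1$ be the law of a state in which $A,B$ are set to $\sF_i$, the sites $Q-1,Q$ (if $i\ge1$) are set to blank, and all others are refreshed. Such a state has $\wtop=E_i$, so (F1) and (F3) give
\begin{equation}\label{hub}
\nu^1\le e^{E_i+Cs_i}\pi .
\end{equation}

\begin{lem}\label{lem:cost}
Suppose that along an ordered path from $\cA\subset\cB$, the value of $\wtop$ never exceeds its initial value by more than $\Delta$. Then the path has cost $\Delta+Cs_i$.
\end{lem}
\begin{proof}
Let $x$ be the starting point, and consider one step $z\to z'$. Let $\Lambda$ be the set of sites within distance two of the window or of the changed site. Let $w'$ be the sum of the low terms outside $\Lambda$. The state $z$ agrees with $x'$ on the left and with $x$ on the right. Let $\bar x$ collect the unused coordinates, those of $x$ on the left and of $x'$ on the right. Then $w'(z)+w'(\bar x)=w'(x)+w'(x')$.

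Inside $\Lambda$, the low terms of $z$ are at most $CE_{i-2}$ at refreshed sites, by (F2), and vanish in the window. At untouched sites they equal those of $x$, except for the penalties at the first such site, which total at most $2E_{i-2}$. Hence
\begin{equation}\label{encode}
w(z)+w'(\bar x)\le w(x)+w(x')+\Delta+CE_{i-2}.
\end{equation}
The pair $(x,x')$ has density at most $2(\hat ZZ^0)^{-1}e^{-w(x)-w(x')}\prod_j\Theta_j(x)\Theta_j(x')$ with respect to $p_0\otimes p_0$. The set values appearing in $(z,z')$, and the factors $\Theta_j$ with $j\in\Lambda$, contribute $e^{Cs_i}$ in total.

Insert \eqref{encode} and integrate out the coordinates not appearing in $(z,z')$, starting with the $v$'s. Outside $\Lambda$, the factors $\Theta_j$ belonging to $\bar x$ integrate to one, and the others equal $\Theta_j(z)$. By (F3) and (F2), $\int e^{-w'}dp_0\le e^{s_i+CE_{i-2}}Z^0$. So the density of $(z,z')$ is at most $e^{\Delta+Cs_i}\frac{d\pi}{dp_0}(z)$. The same argument applies with $z'$ in place of $z$.
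\end{proof}

Let $\cA_1=\cB\cap\{\alpha=\beta=1\}$ and $\cA_0=\cB\setminus\cA_1$. By \eqref{hub}, (F1) and (F3),
\begin{equation}\label{mass}
\pi(\cA_1)\ge e^{-E_i-Cs_i},\qquad\pi(\cA_0\cap\{\alpha=\beta=0\})=1-o(1).
\end{equation}

\begin{lem}\label{lem:eq}
There are a sweep $k_i\in[t_i/2,t_i]$ and $q_i\in[0,1]$ such that $\mu_{k_i}$ is within $o(1)$ of $q_i\pi(\cdot\mid\cA_1)+(1-q_i)\pi(\cdot\mid\cA_0)$ in total variation.
\end{lem}
\begin{proof}
If $i\ge1$, refresh the sites $1,\dots,\ell-4$ in order, then set $Q-1$ and $Q$ to blank. During these steps the only term of $\wtop$ that can exceed its initial value is the penalty at the first untouched site. Next clean $A$ and $B$. If the path starts in $\cA_0$, finish by setting both to blank, which does not increase $\wtop$.

By Lemma \ref{lem:cost}, both paths have cost $E_{i-1}+Cs_i$. In each case the final law does not depend on the starting point, so $\bar g$ is constant. Take $k_i$ from (F4) with $t=t_i$. Lemma \ref{lem:path} applies with $\delta^2\le e^{E_{i-1}+Cs_i}/t_i=o(1)$. So on each of $\cA_0$ and $\cA_1$, the density $d\mu_{k_i}/d\pi$ is within $o(1)$ of a constant in $L^1(\pi)$. Finally, $\mu_{k_i}(\cB^c)=o(1)$ by \eqref{couple}.
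\end{proof}

Call the cell \emph{locked} if $u_A$ and $u_B$ both lie in the interval of $\sF_i$ with $\varrho<2$. It is \emph{locked at depth $d$} if also $\wlat\le2E_i-d$. The blank label has weight one in $\wlat$ where $\varrho\ge2$. Therefore
\begin{equation}\label{rim}
\wlat\ge2E_i\max\{\alpha,\beta\}\quad\text{whenever the cell is not locked.}
\end{equation}

\begin{lem}\label{lem:latch}
Let $1\le t\le t_i$. The probability that, within the first $t$ sweeps, the cell is locked at depth $d$ and later unlocked is at most $Ct^4e^{Cs_i-d}+o(1)$.
\end{lem}
\begin{proof}
By \eqref{couple}, we may ignore states and proposals outside $\cB$. Apart from $\wlat$, only the gate term depends on the latch. By our choice of its weights, the gate term is constant in $u_A$ over the locked range, and is smallest there. So while the cell is locked, $(x_A,x_B)$ follows the two-site MwG chain with potential $\Vlat=V_A+V_B$, restricted to locked states. This chain preserves the restriction of $e^{-\Vlat}p_0$. By \eqref{rim} and (F1), a proposal that unlocks the cell is accepted with probability at most $\exp(\Vlat-2E_i+4s_i)$, where $\Vlat$ is evaluated at the current state.

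At any moment, each of $x_A,x_B$ is one of $t+1$ prior draws, so their joint law is at most $(t+1)^2p_0$. On the event of being locked at depth $d$ at a given moment, it is thus at most $(t+1)^2e^{2E_i-d+2s_i}e^{-\Vlat}p_0$. This bound persists under the two-site chain. So the probability of first unlocking at a given later update is at most $(t+1)^2e^{6s_i-d}$. Sum over the $Ct^2$ pairs of moments.
\end{proof}

\subsection*{Proofs of propositions and theorems}
\begin{proof}[Proof of Theorems \ref{thm:up} and \ref{thm:cap}]
We may take $K$ large. Let $\tilde p$ and $\tilde\pi$ be the prior and posterior used by the sampler, capped or not. Put $\bar y=1+|y|^2/m$, so that $\E\bar y\le C$.

\emph{Step 1: entropy and energy.} By \eqref{cone}, $\KL(\tilde p|\tilde\pi)\le\tilde p(V)\le Cm\bar y$. Since $\KL(\mu_k|\tilde\pi)$ does not increase, $\KL(\mu_k|\tilde p)+\mu_k(V)\le\tilde p(V)$. The entropy inequality $\mu_k(|x|^2/4)\le\KL(\mu_k|\tilde p)+\log\tilde p(e^{|x|^2/4})$ then gives the first of the bounds
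\begin{equation}\label{energy}
\mu_k(|x|^2)\le Cm\bar y,\qquad\pi(|x|^2)\le Cm\bar y .
\end{equation}
The second follows in the same way from $\KL(\pi|\pi)\le\KL(p_0|\pi)$.

For $r_1<k\le K$, let $\nu=g^2\tilde\pi$ be the law just after block $o$ is updated in sweep $k$. Its marginal at $o$ is $\mu_{k,o}$. Let $D_{k,o}$ be the entropy drop over the $2r_1+1$ updates centered at this one. These include all blocks of $W$. Each update lies in at most $2r_1+1$ such stretches, so $\sum_{k,o}D_{k,o}\le Cr_1m\bar y$.

\emph{Step 2: equilibrium in $W$.} Let $r_1\le M\le e^\tau$ and $\cT=\{G\le M,\ X_{r_1}\le C_3M\}$. By Lemma \ref{lem:mom} we can fix $C_3\ge1$ so that $\tilde\pi(\cT^c\mid x_{W^c})\le e^{-M}$ whenever $G\le M$.

Starting from $\cT$, redraw the blocks of $W$ one at a time from $p_0$ conditioned on the unit ball. By \eqref{surg}, $V$ stays within $CM$ of its initial value. Each new block has bounded density, so the path has cost $CM$. Its function $\bar g$ depends only on $x_{W^c}$, and we put $\bar g=0$ where $G>M$. Lemmas \ref{lem:ent} and \ref{lem:path} apply with $\delta^2\le e^{CM}D_{k,o}$. If $\delta\le1$, then $\int_{\cT^c}\bar g^2d\tilde\pi\le2e^{-M}\int_\cT\bar g^2d\tilde\pi\le8e^{-M}$, and so
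\[
\int|g^2-\bar g^2|\,d\tilde\pi\le\nu(\cT^c)+3\delta+8e^{-M}.
\]
The measure $\bar g^2\tilde\pi$ is a mixture of laws $\tilde\pi(\cdot\mid x_{W^c})$ with $G\le e^\tau$. For regular data, and $R^2\ge C_2r_0$ in the capped case, Lemma \ref{lem:mix} yields
\[
\TV(\mu_{k,o},\pi_o)\le C\big(\nu(\cT^c)+\pi(G>e^\tau)+e^{CM}\sqrt{D_{k,o}}+e^{-\tau/4}\big).
\]
This bound is trivial if $\delta>1$.

\emph{Step 3: averaging.} Each block under $\nu$ has its law from $\mu_{k-1}$ or $\mu_k$. By \eqref{energy}, the averages of $\nu(G+X_{r_1})$ and $\pi(G)$ over $o$ are therefore at most $Cr_1\bar y$. Irregular data contribute at most $2e^{-r_0}$, and the first $r_1$ sweeps at most $r_1/K$. Hence
\[
\frac1K\sum_{k=1}^K\Err(k)\le C\big(\theta+e^{CM}K^{-1/2}+e^{-\tau/4}\big),
\]
where $\theta\le Cr_1/M$ is the mean of $\nu(\cT^c)1\{\text{regular at }o\}$ over $k$, $o$ and the data.

For Theorem \ref{thm:up}, take $M=c\log K$ with $c$ small, and $\tau=4\log M$. Then $r_1\le C(\log\log K)^2$.

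For Theorem \ref{thm:cap}, take $\tau=c(\log K)^{1/4}$ and $M=C_4r_1R^2$. For a suitable $C_4$, the cap forces $\nu(\cT^c)=0$ when the data are regular, so $\theta=0$. For small $c$ we have $R^2\ge C_2r_0$ and $e^{CM}\le K^{1/4}$.

Finally, suppose the data are bounded. Use the path of Step 2 on the whole ring, starting from $\{|x|^2\le Cm\}$. By \eqref{energy}, this set has probability at least $0.99$ under $\mu_k$ and $\pi$. The path has cost $Cm$ and $\bar g$ is constant. So $\TV(\mu_k,\pi)\le\frac14$ for some $k\le e^{Cn}$, and hence for all later $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
We show by induction that $q_i\ge p$ in Lemma \ref{lem:eq}. A $0$-cell starts with both sites in the core of $\sF_0$ with probability $2p$. It is then locked at depth $E_0$, and Lemma \ref{lem:latch} gives $q_0\ge2p-o(1)$. Now consider an isolated $i$-cell with $i\ge1$, and suppose $q_{i-1}\ge p$.

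For $\cC\subset\{1,\dots,N\}$, put $M=\#\cC$. Call a state \emph{legal} for $\cC$ if:
\begin{itemize}
\item each lane in $\cC$ has exactly one run, of length at least two, and the other lanes are empty;
\item either $\alpha=\beta=0$, or $\alpha=1$ and $\#S_Q\ge2\lambda$.
\end{itemize}
Call it \emph{caught} if it is locked at depth $E_{i-1}/2$. Let $\cL_\cC$ be the set of legal states that are not caught.

\emph{Step 1: the state after sweep $k_{i-1}$.} Up to this time, and up to an error $o(1)$, the children evolve as independent isolated cells, by \eqref{couple}. The last four sites evolve independently of them, each with density at most $t_{i-1}+1$. Apply Lemma \ref{lem:eq} to each child, and let $\cC$ be the set of children in $\cA_1$. Up to $o(1)$, the state then has law $\sum_\cC q_{i-1}^M(1-q_{i-1})^{N-M}\nu_\cC$. Here $\nu_\cC$ is the corresponding product measure, restricted to states in $\cL_\cC$ with all coordinates of modulus below $a_i$. By \eqref{couple} and \eqref{mass}, the restriction removes a total mass $o(1)$.

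Let $Z_i=\int e^{-V}dp_0$ for an isolated $i$-cell. On $\{\max_ju_j<a_i\}$, the potential $V$ is the sum of the children's potentials and four terms $\epsilon^2v_j^2/2$. This set has $\pi$-probability at least $\frac12$ by Lemma \ref{lem:static}, so $Z_i\le2Z_{i-1}^N$. Using \eqref{mass} for the children and $Ns_{i-1}\le Cs_i$, we obtain
\begin{equation}\label{warm}
\nu_\cC\le e^{ME_{i-1}+Cs_i}\pi .
\end{equation}
Since $\pi$ is invariant, this bound persists under all later updates. Since $Nq_{i-1}\ge4\lambda$, Chebyshev's inequality gives $M\ge2\lambda$ with probability at least $1-1/\lambda$. We consider only such $\cC$ below.

\emph{Step 2: the runs survive.} In a state that is not caught, \eqref{rim} and $\hat\theta\ge\theta$ give
\[
\frac{\wtop}{E_{i-1}}\ge\#\text{runs}+\#\text{penalties}-\alpha\min\{\#S_Q,2\lambda\}+(2\lambda-\tfrac12)\max\{\alpha,\beta\}.
\]
In particular, $\wtop\ge(M-\frac12)E_{i-1}$ on $\cL_\cC$. Change one site of a state in $\cL_\cC$, and suppose the result is neither legal nor caught. Every lane in $\cC$ still has a run. If the first condition of legality fails, then $\#\text{runs}+\#\text{penalties}\ge M+1$. If the second fails, the last two terms above sum to at least $\frac12$. In both cases $\wtop\ge(M+\frac12)E_{i-1}$. By \eqref{warm} and (F3), the probability of reaching such a state by sweep $t_i'$ is at most $\ell t_i'e^{Cs_i-E_{i-1}/2}=o(1)$.

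\emph{Step 3: the runs reach the gate.} Define an ordered path from $\cL_\cC\cap\cB$ as follows. Clean the sites $1,\dots,4$. Then, for $j=1,\dots,\ell-4$: clean site $j+4$, set site $j+2$ to $S_j\cup S_{j+2}$, and refresh site $j$.

At stage $j$, all sites to the left of $j$ read as empty, so every run through $j$ contains $j+1$. The last two moves of the stage therefore keep the state legal and preserve the unsmoothed value of $\wtop$. They affect only terms whose sites are all set or refreshed, so they preserve $\wtop$ itself.

At the end $S_{Q-1}=S_Q=\cC$. Set $A$ to $\sF_i$, which preserves $\wtop$. Set $B$ to $\sF_i$, after which $\wtop=ME_{i-1}-E_i$. Finally set $Q-1$ and $Q$ to blank, which adds at most one penalty on the way. So $\wtop$ never exceeds its initial value. By Lemma \ref{lem:cost} the path has cost $Cs_i$, and its final law is $\nu^1$.

Take $k$ and $g$ from (F4) with $t=t_i'$. Lemma \ref{lem:path}, \eqref{hub} and (F3) give
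\[
\mu_k(\cL_\cC\cap\cB)\le2\int_{\cL_\cC\cap\cB}(g-\nu^1(g))^2d\pi+2\nu^1(g^2)\,\pi(\cL_\cC)
\le\frac{e^{Cs_i}}{t_i'}+e^{E_i+Cs_i-(2\lambda-1/2)E_{i-1}}=o(1).
\]
There are at most $2^N$ sets $\cC$, and $\mu_k(\cB^c)=o(1)$. Together with Steps 1 and 2, this shows that with probability at least $1-1/\lambda-o(1)$, the cell stays legal from sweep $k_{i-1}$ until it is caught, and is caught by sweep $t_i'$.

\emph{Step 4: the latch holds.} By Lemma \ref{lem:latch} with $d=E_{i-1}/2$, the cell then stays locked until sweep $2t_i'$, up to probability $o(1)$. While it is locked and in $\cB$, each sweep moves both latch sites into the core of $\sF_i$ with conditional probability at least $e^{-Cs_i}$. Indeed, such proposals with $|v|\le1$ do not increase $w$, so by (F1) they increase $V$ by at most $Cs_i$. Hence, up to probability $o(1)$, the cell reaches depth $E_i$ by sweep $2t_i'$. By Lemma \ref{lem:latch} with $d=E_i$, it stays locked until sweep $t_i$, again up to probability $o(1)$.

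Thus $q_i\ge1-1/\lambda-o(1)\ge p$, which completes the induction. On the same event, the cell is locked or contains a run after every sweep in $[k_{i-1},t_i]$, so some $u_j\ge a_{i-1}$. Finally, \eqref{couple} transfers this statement to an $i$-cell in the ring.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Take $\lambda$ so large that also $N\le\lambda^{1+\eta}$.

(a) Let $j<l$, and let $x,x'$ be independent samples from $\pi$. The covariance equals $\E[\psi(x_j)(\psi'(x_l)-\psi'(x_l'))]$. Suppose some site strictly between $j$ and $l$ is inactive in both samples. Exchanging the samples to the right of the first such site preserves their joint law, since no term couples the sites $m$ and $1$. It also changes the sign of the integrand, so this event contributes zero. By Lemma \ref{lem:static}, its complement has probability at most $(4e^{-8})^{l-j-1}\le100^{1-(l-j)}$.

(b) In \eqref{model}, changing $x_j$ affects only the trajectories at $j-1$, $j$ and $j+1$. So the local computation is exact for $L\ge1$.

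(c) Put $k_0=t_1$. Since $n<6N^{I+1}$, we have $\exp(n^{1-\eta})<t_{I-1}$ for large $E_0$. So each $k$ in the stated range lies in $[t_{i-1},t_i]$ for some $2\le i<I$. For any $i$-cell, Lemma \ref{lem:static} gives
\[
\sum_{j\in\text{cell}}\pi(u_j\ge a_{i-1})\le2\ell_ie^{-s_{i-1}/2}\le0.1 .
\]
By Proposition \ref{prop:trap}, both $\TV(\mu_k,\pi)$ and $\sum_{j\in\text{cell}}\TV(\mu_{k,j},\pi_j)$ are at least $0.7$. The ring contains at least $m/(6N^i)$ disjoint $i$-cells, so $\Err(k)\ge N^{-i}/10$. Finally, $\log k\ge\log t_{i-1}\ge\lambda^i$ for large $E_0$, and so $N^i\le(\log k)^{1+\eta}$.
\end{proof}

\end{document}
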